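\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Raw}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\title{Equivalence of Feige's Hypothesis for Uniform and\\ Power Law Random SAT above the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable frequencies in industrial SAT instances often follow a power law. Whether this is a reason for their tractability is a central question about power law random $k$-SAT. Previous hardness results for this model concern resolution and cover only part of the range of exponents.

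We answer the question for refutation at constant clause density, relative to the uniform model and for arbitrary algorithms. Let $k\ge3$ and let the power law exponent satisfy $\beta>(2k-1)/(k-1)$. We show that power law random $k$-SAT can be refuted in randomized polynomial time at some constant density \emph{if and only if} uniform random $k$-SAT can. For $2<\beta\le(2k-1)/(k-1)$ such an algorithm exists. Under Feige's hypothesis for $k$-SAT, the exponent at which satisfiable instances appear is therefore also the exact threshold of computational hardness.

The proof is an average-case reduction which increases the density by a constant factor. It works for every variable distribution in which any $s=o(n)$ variables have total probability $o((s/n)^{1/k})$. This condition is necessary for reductions of our kind, provided the $k$ largest probabilities are of the same order. Unconditionally, we show that for all $\beta>(2k-1)/(k-1)$ resolution needs size $2^{\Omega(n)}$ at every constant density. If in addition $\beta<3$, we determine the resolution width and the sum-of-squares degree at large densities $r$ up to a factor $\Oh(\log r)$.
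\end{abstract}

\section{Introduction}

SAT solvers routinely refute industrial formulas that are far larger than the uniform random formulas they can handle. One visible difference between the two is that a few variables of an industrial formula occur very often, and the frequencies are commonly well described by a power law~\cite{ABLcp}. This suggests that skewed frequencies are something an algorithm can exploit. We determine for which power laws this can make the difference between polynomial and superpolynomial time on sparse random formulas.

\medskip\noindent
{\bf Refuting random SAT:}
A random $k$-CNF formula with $n$ variables and $m=rn$ clauses is almost always unsatisfiable once the \emph{density} $r$ is a large enough constant. The computational task is to certify this. A \emph{refuter} for a random model is a possibly randomized algorithm that never answers ``unsatisfiable'' on a satisfiable formula, and that gives this answer on a random formula with probability at least $1/2$ for all large $n$.

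\medskip\noindent
{\bf Uniform random SAT:}
For $k\ge3$, uniform formulas of constant density require resolution refutations of exponential size~\cite{CS,BW} and sum-of-squares (SoS) refutations of linear degree~\cite{Gri,Sch}. The known polynomial-time refuters need roughly $n^{k/2}$ clauses~\cite{AOW}. By \emph{Feige's hypothesis for $k$-SAT} we mean the statement that there is no polynomial-time refuter at any constant density. For $k=3$ this is Hypothesis~1 of Feige~\cite{Feige}, read for randomized algorithms.

\medskip\noindent
{\bf Other random SAT models:}
Resolution stays exponential if a subcritical number of random $2$-clauses is added to a uniform $3$-CNF formula~\cite{ABM}. Mull, Fremont, and Seshia~\cite{MFS} proved resolution lower bounds for a model with community structure, by comparing it with random subformulas of a denser uniform formula. Strong geometric locality, on the other hand, creates unsatisfiable subformulas of constant size~\cite{BFGLR}.

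\medskip\noindent
{\bf Power law random SAT:}
Ans\'otegui, Bonet, and Levy~\cite{ABLijcai} proposed to draw the variables of each clause from a power law with exponent $\beta$. Friedrich, Krohmer, Rothenberger, Sauerwald, and Sutton~\cite{FKRSS} identified the critical exponent
\[
\beta_k:=\frac{2k-1}{k-1}.
\]
For $\beta<\beta_k$, the $k$ most frequent variables already carry a contradiction at every constant density (see also~\cite{ABLalg}). For $\beta>\beta_k$, formulas of small constant density are satisfiable.

The work closest to ours is by Bl\"asius, Friedrich, G\"obel, Levy, and Rothenberger~\cite{BFGLR}. At constant density, they prove linear resolution width, and hence size $2^{\Omega(n)}$, for $\beta>\min\{3,\frac{2k-2}{k-2}\}$. For smaller $\beta$ their width bound is sublinear, and its exponent vanishes as $\beta\downarrow\beta_k$. For $k=3$ it exceeds $\sqrt n$, as needed for a bound on general resolution size, only if $\beta>19/7$. This leaves open whether formulas just above $\beta_k$ are hard for resolution. It also leaves open, for every $\beta>\beta_k$, whether methods beyond resolution can profit from the power law.

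\medskip\noindent
{\bf Our results:}
Throughout, $k\ge3$ is fixed. We consider an arbitrary sequence $\vec p$ of variable distributions $p_1\ge\dots\ge p_n$, one for each $n$, which is known to the algorithms. We write $\D(\vec p,m)$ for the resulting model with $m$ clauses, and $\U(n,m)$ for the uniform model. We call $\vec p$ \emph{diffuse} if
\[
p_1+\dots+p_s=o\big((s/n)^{1/k}\big)\qquad\text{whenever } s=o(n).
\]
A power law with exponent $\beta>2$ is diffuse exactly if $\beta>\beta_k$.

A \emph{projection of $\Phi$ into $F$} replaces the variables of $\Phi$ by constants or literals, so that each clause becomes either trivially true or a clause of $F$. If it exists, then refuting $\Phi$ also refutes $F$. Our main result, proved in Section~\ref{sec:reduction}, is that diffuse formulas project into uniform ones.

\begin{restatable*}{theorem}{statemain}\label{thm:main}
Let $\vec p$ be diffuse and let $r,\eta>0$ be constants. There are a constant $r'$ and a randomized polynomial-time algorithm with the following properties. Given any $k$-CNF formula $F$ with $n$ variables and $r'n$ clauses, it outputs a formula $\Phi$, and it either reports failure or outputs a projection of $\Phi$ into $F$. If $F\sim\U(n,r'n)$, then $\Phi\sim\D(\vec p,rn)$, and the failure probability is at most $\eta$ for all large $n$.
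\end{restatable*}

In Section~\ref{sec:equiv} we deduce that all diffuse distributions are equally hard, up to a change of the constant density.

\begin{restatable*}{theorem}{stateequiv}\label{thm:equiv}
Let $\vec p$ be diffuse.
\begin{enumerate}
\item[(a)] If one of the models $\D(\vec p,\cdot)$ and $\U(n,\cdot)$ has, at some constant density, a refuter with nondecreasing running time $T(n)$, then the other has, at some constant density, a refuter with running time $\Oh(T(n))+\poly(n)$.
\item[(b)] Fix a proof system that is closed under projections. If one of the two models a.a.s.\ requires refutations of superpolynomial size at every constant density, then so does the other.
\end{enumerate}
\end{restatable*}

Here a.a.s.\ means with probability $1-o(1)$. Part (b) applies, for example, to DNF resolution, cutting planes, Frege, and extended Frege. For power laws we obtain a threshold.

\begin{restatable*}{corollary}{statepower}\label{cor:power}
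Let $\vec p$ follow a power law with exponent $\beta>2$. If $\beta\le\beta_k$, there is a polynomial-time refuter at some constant density. If $\beta>\beta_k$, there is one if and only if Feige's hypothesis for $k$-SAT is false.
\end{restatable*}

Section~\ref{sec:cores} shows that diffuseness cannot be weakened in Theorem~\ref{thm:main}, as long as the largest $k$ probabilities are comparable.

\begin{restatable*}{theorem}{stateconverse}\label{thm:converse}
Suppose that $\vec p$ is not diffuse and $p_1=\Oh(p_k)$. There are a constant $r$ and an infinite set of values of $n$ on which $\Phi\sim\D(\vec p,rn)$ has, with probability at least $0.9$, an unsatisfiable subformula on $o(n)$ variables. The conclusion of Theorem~\ref{thm:main} fails for this $r$ and $\eta=1/2$.
\end{restatable*}

Section~\ref{sec:lower} contains two unconditional lower bounds. The first extends the exponential bound of~\cite{BFGLR} to all $\beta>\beta_k$. Together with Theorem~\ref{thm:converse}, it characterizes the distributions with $p_1=\Oh(p_k)$ that are exponentially hard for resolution at every constant density.

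\begin{restatable*}{theorem}{stateres}\label{thm:res}
Let $\vec p$ be diffuse and let $r$ be a constant. A.a.s., every resolution refutation of $\Phi\sim\D(\vec p,rn)$ has size $2^{\Omega(n)}$, and every SoS refutation has degree $\Omega(n)$.
\end{restatable*}

The second measures how much a power law does help as the density grows.

\begin{restatable*}{theorem}{statedensity}\label{thm:density}
Let $\vec p$ follow a power law with $\beta_k<\beta<3$, and put $\kappa:=k\frac{\beta-2}{\beta-1}-1$. Let $r=r(n)$ be at least a sufficiently large constant, and assume that $t:=n\,r^{-1/\kappa}\to\infty$. Then $\Phi\sim\D(\vec p,rn)$ a.a.s.\ has the following properties.
\begin{enumerate}
\item[(a)] The clauses on the $\Oh(t)$ most likely variables are unsatisfiable.
\item[(b)] The resolution width, the logarithm of the tree-like resolution size, and the SoS degree needed to refute $\Phi$ all lie between $\Omega(t/\log r)$ and $\Oh(t)$.
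\end{enumerate}
\end{restatable*}

\medskip\noindent
{\bf Techniques:}
If $p_1=\Oh(1/n)$, Theorem~\ref{thm:main} follows by taking a random subformula of $F$, as in~\cite{MFS}. Under a power law, however, some variables have polynomially large degree, and $F$ has no such variables. We set them to constants, which shortens linearly many clauses. Satisfying these clauses by further constants would shorten others, and at large density this process does not die out.

We instead satisfy a shortened clause by making two of its literals \emph{complementary}. This shortens no clause that contains only one of the two variables, but it merges them, so new heavy variables arise. The work lies in controlling the merged classes. As in the clause shrinking algorithm of~\cite{FKRSS}, we pick the two lightest literals, and we bound their distribution by a product. A tree-graph estimate in the style of Aizenman and Newman~\cite{AN} shows that the merged distribution has a bounded fourth moment. A second round, whose cascade is subcritical because of this moment bound, makes all probabilities $\Oh(1/n)$. Both rounds leave the clauses that they do not touch independent, so that these can be taken from $F$.

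\section{Definition of the Model and Preliminaries}\label{sec:prelim}

The variables $x_1,\dots,x_n$ are ordered by \emph{decreasing} probability, and $P_s:=p_1+\dots+p_s$. Note that $p_i\le P_i/i\le 1/i$. For a set $W$ of variables, $p(W)$ is its total probability, which we also call its \emph{mass}. A clause is an ordered $k$-tuple of literals. It is \emph{degenerate} if two of its positions hold the same variable. It \emph{meets} $W$ if some position holds a variable of $W$, and it lies \emph{inside} $W$ if all positions do. Numbers of clauses are rounded down.

\begin{definition}[Random $k$-SAT]
A \emph{raw clause} consists of $k$ variables drawn independently from $\vec p$, with independent uniform signs. The model $\Raw(\vec p,M)$ consists of $M$ independent raw clauses. The model $\D(\vec p,m)$ consists of $m$ independent raw clauses, each conditioned on being nondegenerate. For uniform $\vec p$ it is denoted by $\U(n,m)$.
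\end{definition}

Thus $\D(\vec p,m)$ is the model of~\cite{FKRSS}. We treat arithmetic with the $p_i$, and sampling, as exact. Working with polynomially many bits changes our probabilities by $o(1)$ and does not affect the validity of any projection.

\begin{definition}[Diffuse distributions]
A \emph{modulus} is a nondecreasing function $\varphi\colon(0,1]\to(0,\infty)$ with $\varphi(x)\to0$ as $x\to0$. A distribution on $n$ variables is \emph{$\varphi$-diffuse} if
\[
P_s\le\varphi(s/n)\,(s/n)^{1/k}\qquad\text{for all }1\le s\le n.
\]
A sequence of distributions is \emph{diffuse} if all its members are $\varphi$-diffuse for a common modulus.
\end{definition}

This agrees with the definition in the introduction: take for $\varphi(x)$ the supremum of $P_s(n/s)^{1/k}$ over all $n$ and $1\le s\le xn$. For diffuse $\vec p$, a raw clause is degenerate with probability at most $k^2\sum_ip_i^2\le k^2p_1=o(1)$.

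\begin{definition}[Power law]
The sequence $\vec p$ follows a \emph{power law with exponent $\beta>2$} if, uniformly in $i$ and $n$,
\[
p_i=\Theta\big(i^{\gamma-1}n^{-\gamma}\big),\qquad\text{where }\gamma:=\frac{\beta-2}{\beta-1}.
\]
\end{definition}

Equivalently, $p_i$ is proportional to a weight of order $(n/i)^{1/(\beta-1)}$. For $\beta>2$ this covers both the general and the concrete power law of~\cite{FKRSS}. We have $P_s=\Theta((s/n)^\gamma)$, so a power law is diffuse if and only if $\gamma>1/k$, that is, $\beta>\beta_k$.

\medskip\noindent
{\bf Projections.}
A \emph{substitution} $h$ maps each variable to $0$, $1$, or a literal, and acts on literals and clauses in the natural way. It \emph{freezes} the variables that it maps to constants. It \emph{absorbs} a clause $c$ if $h(c)$ contains $1$ or two complementary literals. An absorbed clause stays absorbed when a further substitution is applied.

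\begin{definition}[Projection]
A substitution $h$ is a \emph{projection of $\Phi$ into $F$} if every clause of $\Phi$ is absorbed by $h$ or mapped to a clause of $F$.
\end{definition}

The name is borrowed from circuit complexity~\cite{SV}. If an assignment $\sigma$ satisfies $F$, then $\sigma\circ h$ satisfies $\Phi$. A proof system is \emph{closed under projections} if, whenever $\Phi$ projects into $F$ and has a refutation of size $S$, the formula $F$ has a refutation of size $\poly(S,|\Phi|,|F|)$. For the usual systems one simply applies $h$ to every line. Satisfiable formulas count as requiring infinite size.

\medskip\noindent
{\bf Small sets of clauses.}
A variable is \emph{private} to a set of clauses if it occupies exactly one position in them. We estimate the number of private variables in terms of
\[
\Lambda_j:=P_j+\Big(j\sum_{i>j}p_i^2\Big)^{1/2}.
\]
This mixture of the $\ell_1$- and $\ell_2$-norms is familiar from tail bounds for Rademacher sums~\cite{MS}.

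\begin{lemma}\label{lem:private}
Let $C_0:=2e^4(2k)^k$, let $1\le j\le n$, and let $\Lambda_j\le L\le1$. The probability that $\Raw(\vec p,M)$ contains a set of $j$ clauses with at most $j/\ln(e/L)$ private variables is at most
\[
\big(C_0ML^k/j\big)^j.
\]
The same holds for $\D(\vec p,M)$ if a raw clause is degenerate with probability at most $1/2$.
\end{lemma}

\begin{proof}
Consider $\ell\le kj$ independent samples from $\vec p$. The probability that no value occurs exactly once is $\ell!$ times the coefficient of $z^\ell$ in $\prod_i(e^{zp_i}-zp_i)$. All coefficients are nonnegative, and $e^y-y\le\min\{e^y,e^{y^2}\}$ for $y\ge0$. Evaluating at $z=j/L$ bounds this probability by
\[
\ell!\,z^{-\ell}\exp\Big(zP_j+z^2\sum_{i>j}p_i^2\Big)\le e^{2j}(kL)^\ell .
\]
Suppose that $j$ given raw clauses have at most $b:=j/\ln(e/L)$ private variables. Deleting the positions of these variables leaves at least $kj-b$ positions, among which no value occurs exactly once. There are at most $2^{kj}$ sets of positions, so this event has probability at most
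\[
(2k)^{kj}e^{2j}L^{kj-b}\le(2k)^{kj}e^{3j}L^{kj}.
\]
Conditioning the $j$ clauses on being nondegenerate costs a factor of at most $2^j$. Finally, there are at most $(eM/j)^j$ sets of $j$ clauses.
\end{proof}

\begin{lemma}\label{lem:Lambda}
For every modulus $\varphi$ and every $\theta>0$ there is an $\eps\in(0,1]$ such that all $\varphi$-diffuse distributions satisfy $\Lambda_j\le\theta(j/n)^{1/k}$ for $1\le j\le\eps n$.
\end{lemma}

\begin{proof}
Choose $\eps_1$ with $\varphi(\eps_1)\le\theta/4$, and let $j\le\eps_1n$. From $p_i\le P_i/i$ and $1-2/k\ge1/3$ we get
\[
\sum_{j<i\le\eps_1n}p_i^2\le\frac{\theta^2}{16}\,n^{-2/k}\sum_{i>j}i^{2/k-2}\le\frac{3\theta^2}{16j}\Big(\frac jn\Big)^{2/k},
\qquad
\sum_{i>\eps_1n}p_i^2\le\frac1{\eps_1n}.
\]
Hence $\Lambda_j\le\frac34\theta(j/n)^{1/k}+(j/(\eps_1n))^{1/2}$. Since $1/2>1/k$, the last term is at most $\frac14\theta(j/n)^{1/k}$ when $j/n$ is small enough.
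\end{proof}

To \emph{peel} a set of clauses, we repeatedly choose a private variable, set it so as to satisfy its clause, and remove that clause. If every nonempty subset has a private variable, this finds a satisfying assignment in polynomial time.

\begin{corollary}\label{cor:peel}
For every modulus $\varphi$ and all $R>0$ and $\eta\in(0,1)$ there is an $\eps_0>0$ such that the following holds for large $n$, all $\varphi$-diffuse $\vec p$, and all $M\le Rn$. With probability at least $1-\eta$, in $\Raw(\vec p,M)$ as well as in $\D(\vec p,M)$, peeling succeeds on the clauses inside $W$ for every set $W$ of at most $\eps_0n$ variables.
\end{corollary}

\begin{proof}
Choose $\theta\le1$ with $C_0R\theta^k\le\eta/2$, and take $\eps$ from Lemma~\ref{lem:Lambda}. Apply Lemma~\ref{lem:private} with $L=\theta(j/n)^{1/k}$ and sum over $j$. With probability at least $1-\eta$, every nonempty set of at most $\eps n$ clauses has a private variable. By induction, any $j\le\eps n$ clauses then involve at least $j$ variables. Put $\eps_0:=\eps/2$. If $1\le|W|\le\eps_0n$, there cannot be $|W|+1$ clauses inside $W$, so peeling succeeds.
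\end{proof}

\section{Concentrated Distributions have Small Cores}\label{sec:cores}

We start with the easy side of the threshold. The following lemma applies the idea of~\cite[Theorem~3.1]{FKRSS} to the $s$ most likely variables in place of the $k$ most likely ones.

\begin{lemma}\label{lem:core}
Let $k\le s\le n$ and $m(P_s-P_{k-1})^k\ge2^{k+1}s$. With probability at least $1-e^{-s}$, the clauses of $\D(\vec p,m)$ inside $\{x_1,\dots,x_s\}$ are unsatisfiable.
\end{lemma}

\begin{proof}
A clause lies inside this set with probability at least $(P_s-P_{k-1})^k$. A fixed assignment of $x_1,\dots,x_s$ therefore falsifies no clause with probability at most $\exp(-m2^{-k}(P_s-P_{k-1})^k)\le e^{-2s}$. There are $2^s$ assignments.
\end{proof}

\stateconverse

\begin{proof}
There are a constant $c>0$ and numbers $s=o(n)$ with $P_s\ge c(s/n)^{1/k}$ for infinitely many $n$. After decreasing $c$ we may assume $s\ge k$. Then $P_s-P_{k-1}\ge p_k=\Omega(P_{k-1})$, so $P_s-P_{k-1}=\Omega((s/n)^{1/k})$. For a large constant $r$, Lemma~\ref{lem:core} gives an unsatisfiable subformula on $s$ variables with probability at least $1-e^{-3}>0.9$.

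A projection of $\Phi$ into $F$ maps this subformula to an unsatisfiable subformula of $F$ on at most $s$ variables. For any constant $r'$ and large $n$, Corollary~\ref{cor:peel} shows that $F\sim\U(n,r'n)$ has such a subformula with probability at most $0.1$. Under any coupling, a projection thus exists with probability at most $0.2$.
\end{proof}

\begin{corollary}\label{cor:easy}
If $\vec p$ follows a power law with $2<\beta\le\beta_k$, there is a polynomial-time refuter at some constant density.
\end{corollary}

\begin{proof}
Let $s:=\lceil\log_2n\rceil$. As $\gamma\le1/k$, we have $P_s-P_{k-1}\ge(s-k+1)p_s=\Omega((s/n)^{1/k})$. For large constant $r$, by Lemma~\ref{lem:core}, it suffices to try all assignments of $x_1,\dots,x_s$.
\end{proof}

\section{Diffuse Formulas Project into Uniform Formulas}\label{sec:reduction}

This section proves our main result.

\statemain

We simplify a raw formula in three rounds. Each round is a deterministic polynomial-time procedure, with ties broken by index. It either fails or returns a substitution $h$ together with a set $S$ of clause indices. The first two rounds have the following property.

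\begin{definition}[Stability]
A procedure is \emph{stable} if, whenever it returns $(h,S)$,
\begin{enumerate}
\item $h$ absorbs every clause in $S$;
\item no clause outside $S$ contains a frozen variable; and
\item the output is unchanged if the clauses outside $S$ are replaced by arbitrary clauses without frozen variables.
\end{enumerate}
\end{definition}

Let $h(\vec p)$ be the distribution of the variable of $h(x)$, where $x$ is drawn from $\vec p$ conditioned on not being frozen. It is again a distribution on $n$ variables, some of which may have probability zero.

Run a stable procedure on $\Raw(\vec p,M)$, and condition on its output and on the clauses in $S$. By stability, this event says precisely that the clauses in $S$ have the given values and that each other clause avoids the frozen variables. So the other clauses are still independent, and their images under $h$ have distribution $\Raw(h(\vec p),M-|S|)$. We can thus apply the next round to these images.

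\medskip\noindent
{\bf First round: a bounded fourth moment.}
This is the round that uses the exponent $1/k$ in the definition of diffuseness.

\begin{lemma}\label{lem:round1}
For every modulus $\varphi$ and all $R>0$ and $\eta\in(0,1)$ there are a constant $B$ and a stable procedure with the following property. For large $n$, all $\varphi$-diffuse $\vec p$, and all $M\le Rn$, it fails on $\Raw(\vec p,M)$ with probability at most $\eta$, and otherwise $\vec q:=h(\vec p)$ satisfies $\sum_iq_i^4\le B/n^3$.
\end{lemma}

\begin{proof}
Take $\eps_0$ from Corollary~\ref{cor:peel} with error $\eta/2$. Let $\theta\in(0,1/4)$ be a small constant, to be fixed below. Constants in $\Oh(\cdot)$ may depend on $k,\varphi,R,\eta$, but not on $\theta$. Take $\eps\le\eps_0/2$ from Lemma~\ref{lem:Lambda}, and put $s:=\lfloor\eps n\rfloor$ and $L:=\theta(s/n)^{1/k}$. Then
\begin{equation}\label{eq:param}
P_s\le L,\qquad\sum_{i>s}p_i^2\le\frac{L^2}s,\qquad\frac{ML^k}s\le R\theta^k .
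\end{equation}

\emph{Step 1: freezing.}
Start with $W=\{x_1,\dots,x_s\}$. As long as $p(W)\le2L$ and some clause has exactly one position outside $W$, take the first such clause and add the variable in that position to $W$. Fail if in the end $p(W)>2L$ or $|W|>\eps_0n$. Otherwise peel the clauses inside $W$, failing if this does not succeed, and let $h$ freeze $W$ to an assignment that satisfies them.

To bound the failure probability, fix a clause $c$ and run the process without it. Let $W'$ be the last set of mass at most $2L$ in that run. This set is independent of $c$. The runs with and without $c$ agree until $c$ is used. So if $c$ adds $x_i$, then one position of $c$ holds $x_i$ and the others lie in $W'$. This has probability at most $k(2L)^{k-1}p_i$. By~\eqref{eq:param}, the expected mass added to $W$ is at most
\[
Mk(2L)^{k-1}\sum_{i>s}p_i^2=\Oh(\theta^k)\cdot L .
\]
The expected number of added variables is at most $Mk(2L)^{k-1}=\Oh(\theta)\cdot n$. By Markov's inequality and Corollary~\ref{cor:peel}, Step~1 fails with probability at most $\eta/2+\Oh(\theta)$.

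Now condition on a successful outcome of Step~1, meaning the set $W$ and the indices and values of the clauses inside $W$. This event says that these clauses have the given values and that every other clause has at least two positions outside $W$. The other clauses are therefore independent. Each is conditioned on an event of probability at least $1-k(2L)^{k-1}$, which exceeds $1/2$ for small $\theta$.

\emph{Step 2: the graph of lightest pairs.}
We define a multigraph $G$ on the variables outside $W$. Each clause that meets $W$ but is not inside $W$ contributes one edge. It joins the variables in the two positions outside $W$ that have the largest variable indices. Loops are possible.

Let $s<i\le j$. A clause that contributes the edge $x_ix_j$ has one position in $W$, two positions holding $x_i$ and $x_j$, and all other positions in $W\cup\{x_1,\dots,x_i\}$. We have $P_i\le\varphi(1)(i/n)^{1/k}$, $p_i\le P_i/i$, and $L\le(i/n)^{1/k}$. Hence the expected number of such edges is at most
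\[
M\cdot2k^3\cdot2L\,p_ip_j\,(2L+P_i)^{k-3}\le C_1\theta\,s^{1/k}\,i^{-2/k}\,j^{-1+1/k},
\]
where $C_1$ does not depend on $\theta$. As $i\le j$ and $2/k\le1-1/k$, this is at most $g_ig_j$, where
\[
g_i:=\big(C_1\theta\,s^{1/k}\,i^{-1-1/k}\big)^{1/2}.
\]
With $\rho:=kC_1\theta$ we have
\begin{equation}\label{eq:g}
\sum_{i>s}g_i^2\le\rho,\qquad\max_{i>s}g_i\le\sqrt{\rho/s},\qquad\sum_{s<i\le n}g_i\le\sqrt{\rho n}.
\end{equation}
Give the pair $x_ix_j$ the weight $g_ig_j$. By independence, the probability that a given list of pairs is realized by distinct edges of $G$ is at most the product of their weights.

In particular, the expected number of cycles in $G$, including loops and double edges, is at most $\sum_{l\ge1}\rho^l$. We fail if there is a cycle. We now fix $\theta$ so small that $\rho\le1/2$ and that the failure probability so far is at most $3\eta/4$.

\emph{Step 3: the sizes of the components.}
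By~\eqref{eq:g}, the walks of length $l\ge0$ from a fixed vertex have total weight at most $a_l:=\rho^l\sqrt{n/s}$. Let $T(v)$ be the component of $v$ in $G$, and let $u_1,u_2,u_3\in T(v)$. Then there are three edge-disjoint paths, possibly of length zero: one from $v$ to $u_1$, one from a vertex of the first path to $u_2$, and one from a vertex of the first two paths to $u_3$. Summing over all such triples of paths gives
\[
\Ex\,|T(v)|^3\le\sum_{l_1,l_2,l_3\ge0}(l_1+1)(l_1+l_2+1)\,a_{l_1}a_{l_2}a_{l_3}\le B_1
\]
for a constant $B_1$, because $\rho\le1/2$ and $n/s\le2/\eps$. The sum $\sum_T|T|^4=\sum_v|T(v)|^3$ over all components thus has expectation at most $B_1n$. We fail if it exceeds $4B_1n/\eta$, which has probability at most $\eta/4$.

\emph{Step 4: merging.}
Every component is a tree. Choose a root $x$ in it and set $h(x):=x$. Proceeding away from the root, choose $h(y)\in\{x,\bar x\}$ for each further vertex $y$ so that the two literals which define the edge to its parent become complementary. Let $S$ consist of the clauses that meet $W$. Those inside $W$ are absorbed by Step~1, and the others by their edges. Clauses that avoid $W$ influence no step, so the procedure is stable.

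Every variable outside $W$ has probability at most $1/s$, and $p(W)\le1/2$. The root of $T$ therefore has probability at most $2|T|/s$ under $\vec q$. It follows that
\[
\sum_iq_i^4\le\frac{16}{s^4}\cdot\frac{4B_1n}\eta\le\frac B{n^3}
\]
for a suitable constant $B$.
\end{proof}

\medskip\noindent
{\bf Second round: bounded probabilities.}
The trees of the first round can be arbitrarily large, and repeating that round would again create large trees. Now, however, the heavy variables have very little mass. We can afford to merge only disjoint pairs, and to resolve every overlap by freezing.

\begin{lemma}\label{lem:round2}
For all $B,R>0$ and $\eta\in(0,1)$ there are a constant $K$ and a stable procedure with the following property. For large $n$, all $\vec q$ with $\sum_iq_i^4\le B/n^3$, and all $M\le Rn$, it fails on $\Raw(\vec q,M)$ with probability at most $\eta$, and otherwise all probabilities in $h(\vec q)$ are at most $4K/n$.
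\end{lemma}

\begin{proof}
By H\"older's inequality, any $s$ variables have mass at most $B^{1/4}(s/n)^{3/4}$. So $\vec q$ is $\varphi$-diffuse for $\varphi(x)=B^{1/4}x^{3/4-1/k}$. Take $\eps_0$ from Corollary~\ref{cor:peel} with error $\eta/2$. For a large constant $K$, put
\[
H:=\{x_i\colon q_i>K/n\},\qquad\delta:=BK^{-3},\qquad J:=\lfloor nK^{-5/2}\rfloor,\qquad\tau:=\delta+kK^{-3/2}.
\]
Then $|H|\le n/K$ and $q(H)\le(n/K)^3\sum_iq_i^4\le\delta$.

\emph{The process.}
We maintain a set $W$, initially $H$, and a set of \emph{open} clauses, initially empty. Variables outside $W$ are \emph{live}. An open clause is \emph{clean} if exactly one of its positions lies in $W$ and its other $k-1$ variables are distinct and occur in no other open clause. The invariant is that every open clause is clean or inside $W$. Let $T\supseteq W$ consist of $H$ and all variables of open clauses.

As long as fewer than $J$ clauses are open and some unopened clause meets $W$, we open the first such clause $c$. We call $c$ \emph{lucky} if it is nondegenerate and, just before it is opened, only one of its positions lies in $T$. A lucky clause is clean, and all earlier clean clauses stay clean.

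If $c$ is unlucky, we add to $W$ the variables of $c$ and the variables of every clean clause that shares a live variable with $c$. There are at most $k-1$ such clauses, so at most $k^2$ variables are added. None of them is a live variable of any other clean clause, and the invariant is restored.

We fail if $J$ clauses have been opened. Since variables outside $H$ have probability at most $K/n$, we always have $q(T)\le\delta+kJK/n\le\tau$.

\emph{The process dies out.}
Let $w_M$ be the expected final value of $q(W)$ when the process runs on $M$ clauses. Fix a clause $c$, and let $W'$ and $T'$ be the final sets of the run on the other $M-1$ clauses. They are independent of $c$, and the two runs agree until $c$ is opened. Hence $c$ can be opened only if it meets $W'$. It can be opened and unlucky only if it is degenerate, or has one position in $W'$ and another in $T'$. Using $\sum_iq_i^2\le\sqrt B/n$, we get
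\[
\Pr[c\text{ is opened}]\le k\,w_{M-1},\qquad
\Pr[c\text{ is opened and unlucky}]\le k^2\tau\,w_{M-1}+k^2\sqrt B/n .
\]
Each unlucky clause adds mass at most $k^2K/n$ to $W$. For $M\le Rn$ this gives
\[
w_M\le\delta+k^4RK\tau\cdot w_{M-1}+k^4RK\sqrt B/n .
\]
Since $K\tau\to0$ as $K\to\infty$, we may assume $k^4RK\tau\le1/2$. For large $n$, the last term is at most $\delta/2$. Starting from $w_0\le\delta$, induction yields $w_M\le3\delta$. The expected number of open clauses is thus at most $3kR\delta n$. By Markov's inequality, it reaches $J$ with probability $\Oh(K^{-1/2})$, which is at most $\eta/2$ for large $K$.

\emph{The substitution.}
For large $K$ we have $|W|\le n/K+kJ\le\eps_0n$ and $q(W)\le\tau\le1/2$. We peel the clauses inside $W$, which fails with probability at most $\eta/2$, and freeze $W$ to an assignment that satisfies them. In each clean clause we merge two live variables so that their literals become complementary. These pairs are disjoint, so all probabilities in $h(\vec q)$ are at most $4K/n$. Let $S$ be the set of open clauses. They are all absorbed. The other clauses avoid $W$ and influence no step, so the procedure is stable.
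\end{proof}

\medskip\noindent
{\bf Third round: degenerate clauses.}
Merging may have put the same variable twice into a clause, and the uniform model has no such clauses. In the third round, $S$ is the set of degenerate clauses. We fail if one of them involves only a single variable, or if two of them share a variable. Otherwise we absorb each of them by merging two of its distinct variables. We also fail if this makes a clause outside $S$ degenerate.

No variable is frozen in this round. Its output is unchanged if the clauses outside $S$ are replaced by arbitrary clauses with nondegenerate images.

\begin{lemma}\label{lem:round3}
If all $q_i$ are at most $4K/n$ and $M\le Rn$, with constants $K$ and $R$, the third round fails on $\Raw(\vec q,M)$ with probability $\Oh(1/n)$. Otherwise all probabilities in $h(\vec q)$ are at most $8K/n$.
\end{lemma}

\begin{proof}
A clause involves a single variable with probability $\Oh(n^{1-k})=\Oh(n^{-2})$. A clause $c$ is degenerate with probability $\Oh(1/n)$. Given $c$, another clause is degenerate and shares a variable with $c$ with probability $\Oh(n^{-2})$. The same bound holds for the probability that it contains two distinct variables of $c$. Every failure implies one of these events, so a union bound over clauses and pairs of clauses gives the first claim. The second holds because the merged pairs are disjoint.
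\end{proof}

\medskip\noindent
{\bf Inserting the uniform formula.}
Algorithm~\ref{alg:reduction} runs the three rounds on a formula that it samples itself, and then exchanges the untouched clauses for clauses derived from $F$. In it, $m:=\lfloor rn\rfloor$ and $D:=2(8K)^k$, and $u\ge(2n)^{-k}$ is the probability of each nondegenerate clause in the uniform model. We call a clause $c$ \emph{regular} for $h$ if $h(c)$ consists of $k$ literals with distinct variables.

\begin{algorithm}[t]
\caption{Reduction from the uniform model}\label{alg:reduction}
\begin{algorithmic}[1]
\Require a $k$-CNF formula $F$; the distribution $\vec p$
\State Sample $\Psi\sim\Raw(\vec p,2m)$.
\State Run the three rounds, each on the images of the clauses left by the previous one.
\State Let $h$ be the composition of their substitutions and $S$ the union of their index sets.
\State Let $\nu$ be the distribution of $h(c)$ for a raw clause $c$ conditioned on being regular.
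\State Accept each clause $f$ of $F$ independently with probability $\nu(f)/(Du)$.
\State Fail if fewer than $2m$ clauses are accepted.
\ForAll{indices outside $S$}
\State Take the next accepted clause $f$.
\State Replace this clause of $\Psi$ by a raw clause $c$ conditioned on $h(c)=f$.
\EndFor
\State Output the first $m$ nondegenerate clauses of $\Psi$ as $\Phi$, and output $h$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eta<1$. Apply Lemmas~\ref{lem:round1} and~\ref{lem:round2} with $R=2r$ and error $\eta/3$. This fixes $K$ and $D$. Put $r':=\lceil4Dr\rceil$. If a failure occurs in lines 2--6, we leave $\Psi$ unchanged, extract $\Phi$ from it as in line~10, and report failure. If $\Psi$ has fewer than $m$ nondegenerate clauses, we complete $\Phi$ with fresh random clauses and report failure.

The algorithm runs in polynomial time, since the sampling in line~9 can be done position by position. If it does not fail, every clause of $\Psi$ is absorbed by $h$ or mapped to a clause of $F$. So $h$ is a projection of $\Phi$ into $F$, whatever $F$ is.

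By Lemma~\ref{lem:round3}, all probabilities in $h(\vec p)$ are at most $8K/n$. For large $n$, $k$ samples from $h(\vec p)$ are therefore distinct with probability at least $1/2$. Hence $\nu(f)\le2\cdot2^{-k}(8K/n)^k\le Du$, and line~5 is well defined.

Now let $F\sim\U(n,r'n)$. Condition on successful outputs of all three rounds and on the clauses in $S$. Every clause outside $S$ is regular. Conversely, replacing these clauses by arbitrary regular clauses changes the output of no round. So they are independent raw clauses conditioned on being regular, and they are independent of what happens in line~5.

Each clause of $F$ is accepted with probability $1/D$. Given the number of accepted clauses, these are independent with distribution $\nu$. Line~9 thus also produces independent raw clauses conditioned on being regular. Consequently, the replacement does not change the distribution of $\Psi$, and $\Phi\sim\D(\vec p,m)$.

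The three rounds fail with probability at most $2\eta/3+o(1)$. The number of accepted clauses is binomial with mean at least $4m$, so line~6 fails with probability $o(1)$. Finally, a raw clause is degenerate with probability $o(1)$, so a.a.s.\ at least $m$ of the $2m$ clauses are nondegenerate.
\end{proof}

\section{Diffuse Distributions are Equally Hard}\label{sec:equiv}

The reduction in the opposite direction only has to discard clauses.

\begin{lemma}\label{lem:sub}
Let $\vec p$ be diffuse. There is an $\eps\in(0,1)$ such that for every constant $r'$ there is a constant $r$ with the following property. With $N:=\lfloor\eps n\rfloor$, one can extract from $\Phi\sim\D(\vec p,rn)$, in randomized polynomial time, a subformula whose distribution is within total variation distance $o(1)$ of $\U(N,r'N)$.
\end{lemma}

\begin{proof}
Choose $\eps$ with $\varphi(\eps)\le1/2$. Then $P_N\le1/2$, so $p_N\ge(1-P_N)/n\ge1/(2n)$. Every nondegenerate clause $c$ inside $\{x_1,\dots,x_N\}$ thus has probability $\pi(c)\ge(4n)^{-k}$. Keep each such clause of $\Phi$ with probability $(4n)^{-k}/\pi(c)$, and discard all others. The kept clauses are independent and uniform, and each clause of $\Phi$ is kept with probability $\Omega(1)$. For large $r$, a.a.s.\ at least $r'N$ are kept, and we take the first $r'N$.
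\end{proof}

\stateequiv

\begin{proof}
(a) Suppose we have a refuter for $\D(\vec p,rn)$. Given $F$, apply Theorem~\ref{thm:main} with $\eta=1/4$, and answer ``unsatisfiable'' if the reduction succeeds and the refuter gives this answer on $\Phi$. Because of the projection, the answer is never wrong. On $\U(n,r'n)$ it is given with probability at least $1/4$. Running this on three disjoint blocks of $\U(n,3r'n)$ succeeds with probability at least $1-(3/4)^3>1/2$.

Conversely, suppose we have a refuter for the uniform model at density $r'$. Extract a uniform formula of density $2r'$ by Lemma~\ref{lem:sub}, and run the refuter on both halves. This succeeds with probability at least $3/4-o(1)$.

(b) Assume the lower bound for the uniform model, and fix constants $r,a,\eta>0$. By Theorem~\ref{thm:main} and closure under projections, there are constants $r'$ and $a'$ with
\[
\Pr_{\Phi\sim\D(\vec p,rn)}[\Phi\text{ has a refutation of size}\le n^a]\le\eta+\Pr_{F\sim\U(n,r'n)}[F\text{ has one of size}\le n^{a'}]
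\]
for large $n$. The right-hand side is $\eta+o(1)$, and $\eta$ is arbitrary. The converse follows from Lemma~\ref{lem:sub}, because a subformula projects into the whole formula and $N=\lfloor\eps n\rfloor$ takes all large integer values.
\end{proof}

For example, Alekhnovich's lower bound for uniform formulas~\cite{Ale} now implies the following. For every constant $d$ and every $\beta>5/2$, power law random $3$-SAT at constant density a.a.s.\ has no $d$-DNF resolution refutation of polynomial size.

\statepower

\begin{proof}
The first claim is Corollary~\ref{cor:easy}. For $\beta>\beta_k$ the power law is diffuse, and Theorem~\ref{thm:equiv}(a) applies.
\end{proof}

\section{Lower Bounds for Resolution and Sum of Squares}\label{sec:lower}

For these two systems, Lemma~\ref{lem:private} gives lower bounds directly. We use two known results.

Ben-Sasson and Wigderson~\cite{BW} show that a $k$-CNF formula on $n$ variables that requires resolution width $w\ge k$ requires tree-like size $2^{w-k}$ and general size $\exp(\Omega((w-k)^2/n))$.

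For SoS, replace each clause by the equation over $\mathbb F_2$ stating that an odd number of its literals is true. Suppose that $0=1$ cannot be derived by adding two equations at a time while using only equations with at most $w$ variables. Then every SoS refutation of the formula has degree $\Omega(w)$, by Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}.

The next lemma is the standard way of applying both results.

\begin{lemma}\label{lem:width}
Let $J\ge2$. Suppose that every nonempty set of at most $J$ clauses of $\Phi$ has a private variable, and that every set whose size lies in $(J/2,J]$ has more than $b$ private variables. Then refuting $\Phi$ requires resolution width more than $b$ and SoS degree $\Omega(b)$.
\end{lemma}

\begin{proof}
Assign to each line of a resolution refutation a smallest set of clauses of $\Phi$ that implies it. The sizes of these sets are subadditive along the refutation. For the empty clause the size exceeds $J$, as any $J$ clauses can be peeled. So some line has a set with size in $(J/2,J]$. By minimality, that line contains every private variable of the set.

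In a derivation by additions, each line is the sum of a set of initial equations, and the sizes of these sets are again subadditive. The set of $0=1$ is nonempty and has no private variable, so its size exceeds $J$. Again some line has a set with size in $(J/2,J]$ and contains all its private variables.
\end{proof}

\stateres

\begin{proof}
Choose $\theta\le1$ with $C_0r\theta^k\le1/2$, take $\eps$ from Lemma~\ref{lem:Lambda}, and put $J:=\lfloor\eps n\rfloor$. By Lemma~\ref{lem:private}, some nonempty set of at most $J$ clauses has no private variable with probability at most
\[
\sum_{j=1}^J\big(C_0\,rn\,\Lambda_j^k/j\big)^j .
\]
The $j$-th term is at most $2^{-j}$. For fixed $j$ it tends to zero, by Lemma~\ref{lem:Lambda} with arbitrarily small $\theta$. So the sum is $o(1)$.

For $J/2<j\le J$, apply Lemma~\ref{lem:private} with $L=\theta(j/n)^{1/k}=\Omega(1)$. Except with probability $\sum_{j>J/2}2^{-j}=o(1)$, all sets of these sizes have $\Omega(n)$ private variables. The claim follows from Lemma~\ref{lem:width} and~\cite{BW}.
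\end{proof}

\statedensity

\begin{proof}
We have $\kappa=k\gamma-1>0$ and $\gamma<1/2$. By the definition of $t$,
\begin{equation}\label{eq:scale}
rn\,(j/n)^{k\gamma}=j\,(j/t)^\kappa\qquad\text{for all }j .
\end{equation}
Let $s:=\lceil Ct\rceil$ for a large constant $C$. Then $s\le n$ once $r$ is large enough. We have $P_s-P_{k-1}\ge(s-k+1)p_s=\Omega((s/n)^\gamma)$, so by~\eqref{eq:scale} the condition of Lemma~\ref{lem:core} holds. This proves (a). Any unsatisfiable formula on $s$ variables has refutations of width $s$, of tree-like size $2^{s+1}$, and of SoS degree $\Oh(s)$. This gives the upper bounds in (b).

As $\gamma<1/2$, we have $\sum_{i>j}p_i^2=\Oh(j^{2\gamma-1}n^{-2\gamma})$. Hence $\Lambda_j\le L_j:=C'(j/n)^\gamma$ for a constant $C'$. By~\eqref{eq:scale},
\[
C_0\,rn\,L_j^k/j=C_0C'^k\,(j/t)^\kappa .
\]
Put $J:=\lfloor ct\rfloor$, with a constant $c>0$ so small that for all $j\le J$ this quantity is at most $1/2$ and $L_j\le1$. For fixed $j$ it tends to zero, because $t\to\infty$. As before, the bounds of Lemma~\ref{lem:private} sum to $o(1)$. So a.a.s.\ every set of $j$ clauses with $1\le j\le J$ has more than $j/\ln(e/L_j)$ private variables. For $j>J/2$ we have $\ln(e/L_j)=\Oh(\log(n/t))=\Oh(\log r)$. Lemma~\ref{lem:width} applies with $b=\Omega(t/\log r)$, and the bound on tree-like size follows from~\cite{BW}.
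\end{proof}

\section{Discussion of the Results}

For refutation at constant density, the critical exponent $\beta_k$ of~\cite{FKRSS} separates two kinds of power laws. At or below it, a large enough constant density puts a contradiction on logarithmically many variables. Above it, a polynomial-time refuter would also refute uniform formulas of some constant density. Under Feige's hypothesis, an explanation of tractability in the second range must therefore use more than the variable frequencies.

This is compatible with large speedups in experiments. For $\beta_k<\beta<3$ and large $r$, the $\Oh(n\,r^{-1/\kappa})$ most likely variables form a backdoor in the sense of~\cite{WGS}, and $1/\kappa$ diverges as $\beta\downarrow\beta_k$. For $k=3$ and $\beta=2.6$, doubling the density divides this bound by $256$. By Theorem~\ref{thm:density}, branching on these variables is optimal for tree-like resolution up to a factor $\Oh(\log r)$ in the exponent, and the SoS degree is smaller than the size of this backdoor by at most the same factor.

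Our reduction increases the density by a constant factor that we have not tried to optimize. It does not compare the two models at the same density, and it says nothing about finding solutions below the satisfiability threshold. It also remains open how large general resolution refutations are when the density grows. In the setting of Theorem~\ref{thm:density}, the logarithm of their minimum size lies between $\Omega(t^2/(n\log^2r))$ and $\Oh(t)$.

\end{document}
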